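\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Proof of a Linear Bound for the Insphere Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An arithmetic filter for the insphere test fails only when the underlying
determinant is close to zero. For independent points, uniform in the unit ball
or in the cube $[-1,1]^\delta$ of fixed dimension $\delta\ge2$, Devillers and
Preparata showed that this determinant has absolute value at most $V$ with
probability $O(V\ln\frac1V)$ as $V\to0$. We give a short self-contained proof,
in which one point slides along a line through the origin and the determinant
becomes a quadratic in one variable. The proof yields the stronger bound $O(V)$,
with constants that imply their explicit inequalities for all $0<V\le1$.
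\end{abstract}

\section{Introduction}

Geometric programs branch on the signs of polynomials in the input
coordinates, and one wrong sign can ruin their output. An \emph{arithmetic
filter} computes such a polynomial in rounded arithmetic, and calls for exact
arithmetic only if the result is too small for its sign to be trusted. To know
how often this happens on random data, we need the probability that the
polynomial is small.

Devillers and Preparata studied this question for independent points, uniform
in the unit ball ${\cal B}_\delta$ or in the cube
${\cal C}_\delta=[-1,1]^\delta$. Their first paper \cite{dp98} gives a linear
bound for the orientation test, and weaker bounds for the determinant
$\Delta_\delta$ that tests whether $\delta+1$ random points are cospherical with
the origin. The main result of their second paper \cite{dp99} is that, for
$\delta\ge2$ and small $V>0$,
\begin{equation}\label{old}
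\Prob(|\Delta_\delta|\le V)\le (A+B)V+ABV\ln\frac1V .
\end{equation}
Here, with $v_j$ the volume of the $j$-dimensional unit ball,
\begin{align*}
A&=\sigma_\delta=\frac{\delta\,v_{\delta-1}^{\delta}}{v_\delta^{\delta-1}},
&B&=\delta &&\text{for }{\cal B}_\delta,\\
A&=\psi_\delta=
\frac{\delta\,v_\delta\,v_{\delta-1}^{\delta}\,\delta^{\delta(\delta-1)/2}}{2^{\delta^2}},
&B&=\frac{\delta v_\delta}{2^\delta} &&\text{for }{\cal C}_\delta.
\end{align*}
They factor $\Delta_\delta$ into an orientation determinant and the power of a
point with respect to a circumsphere. They then need a density bound for the
first factor, drawn from a $\delta$-fold integral in \cite{dp98}, a volume bound
for clipped spherical shells of arbitrary radius, and an estimate for a product
of dependent variables. The last step introduces the logarithm, although their
simulations suggested linear behavior.

This note replaces that factorization by an observation in one variable: when a
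point moves on a line through the origin, $\Delta_\delta$ is a quadratic
without constant term. For both domains and every $\delta\ge2$ we obtain
\[
\Prob(|\Delta_\delta|\le V)\le KV\qquad\text{for all }V>0,
\]
where $K$ is explicit and depends only on the domain and its dimension. The
proof ends at inequality (\ref{main}), and relies on no result of
\cite{dp98,dp99}. After it we allow all $\delta+2$ points to be random, at the
cost of a larger constant, check that (\ref{old}) follows with its original
constants for all $0<V\le1$, and return to the three-dimensional filter.

Some of the tools are old. Writing a random volume as a product of heights and
integrating them in turn is classical \cite{miles}. It is done in
\cite[Section 2]{dp98} and, for negative moments, in
\cite[Proposition 7.2]{psx}. Averaging over a random direction is standard in
integral geometry, and the change of domain (\ref{transfer}) follows
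\cite[Section 3.1]{dp98}. Among related results, Moriya \cite{moriya} has a
linear estimate for the distance from a point to a circumsphere, restricted to
well-conditioned defining points. Aizenbud and Avni \cite{aa} and Reiser
\cite{reiser} give a general criterion, in terms of rational singularities, for
a polynomial image of a smooth measure to have a continuous density. We do not
use these results, and we know of no earlier statement of the linear bound for
$\Delta_\delta$.

\section{Analysis of the insphere test along a line}

Let $\delta\ge2$, let $\Omega$ be ${\cal B}_\delta$ or ${\cal C}_\delta$, and let
$p_1,\ldots,p_{\delta+1}$ be independent and uniform in $\Omega$. With points
written as rows and $|p|$ the Euclidean norm,
\[
\Delta_\delta=\det\begin{pmatrix}
p_1&|p_1|^2\\ \vdots&\vdots\\ p_{\delta+1}&|p_{\delta+1}|^2
\end{pmatrix}.
\]

We use two facts about a uniform point $p$ of $\Omega$. First, for every unit
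vector $n$ and every $t>0$,
\begin{equation}\label{slab}
\Prob(|n\cdot p|\le t)\le\kappa t,\qquad
\kappa=\begin{cases}2v_{\delta-1}/v_\delta&\text{for }{\cal B}_\delta,\\
\sqrt\delta&\text{for }{\cal C}_\delta.\end{cases}
\end{equation}
For the ball, every hyperplane section has measure at most $v_{\delta-1}$. For
the cube, pick $j$ with $|n_j|\ge1/\sqrt\delta$. Given the other coordinates of
$p$, the $j$-th is confined to an interval of length at most $2t\sqrt\delta$.

Second, we have polar coordinates $p=sq$, where $q$ is one of the two boundary
points of $\Omega$ on the line through $p$ and the origin, chosen by a fair
coin. Since $\Omega$ is symmetric and volume is homogeneous of degree $\delta$,
the scalar $s$ is independent of $q$ and has density
$\frac\delta2|s|^{\delta-1}$ on $[-1,1]$. Note that $|q|\ge1$ and
$\E(1/|s|)=\delta/(\delta-1)$.

Write the last two points in this way, $p_\delta=sq$ and $p_{\delta+1}=s'q'$.
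Let $G$ be the $(\delta-1)$-dimensional volume of the parallelotope spanned by
$p_1,\ldots,p_{\delta-1}$, let $n$ be a unit normal to it, and put
\[
H=\max(|n\cdot q|,\;|n\cdot q'|).
\]
Almost surely $G$ and $H$ are positive.

Now condition on $p_1,\ldots,p_{\delta-1},q,q'$. The scalars $s,s'$ remain
independent with the same law, and exchanging the last two points changes only
the sign of $\Delta_\delta$. We may therefore assume that $H=|n\cdot q|$.
Expansion along the last row, which is $(s'q',\,s'^2|q'|^2)$, gives
\begin{equation}\label{key}
\Delta_\delta=as'^2+bs',\qquad
|a|=|q'|^2\,|\det(p_1,\ldots,p_\delta)|\ge GH|s|,
\end{equation}
where $a$ and $b$ do not involve $s'$. Three estimates are thus needed:
\begin{enumerate}
\item the probability that $as'^2+bs'$ is small, for given $a$ and $b$;
\item the mean of $1/H$;
\item the mean of $1/G$.
\end{enumerate}
Each takes a few lines. The decisive point is that we chose which of the two
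points slides. The reciprocal of a single height $|n\cdot q|$ has infinite mean,
whereas the reciprocal of the larger of two heights has finite mean.

\subsection{A quadratic without constant term}

For $c\ge0$ and $t>0$, let $I=\{x\in\mathbb R:|x(x-c)|\le t\}$. This set is
invariant under $x\mapsto c-x$, so
\[
\int_I|x|\,dx=\int_{I\cap[c/2,\infty)}\bigl(|x|+|x-c|\bigr)\,dx\le3t .
\]
Indeed, for $x\ge c$ the integrand is the derivative of $x(x-c)$, and this part
contributes $t$. For $c/2\le x<c$ the integrand equals $c$, and $x\in I$ forces
$c-x\le t/x\le2t/c$, so this part contributes at most $2t$.

Because $\delta\ge2$, the density of $s'$ at $x$ is at most $\frac\delta2|x|$.
It is also even, so we may take $c=|b/a|$ and $t=V/|a|$. For fixed $a\neq0$ and
$b$ we get
\begin{equation}\label{quad}
\Prob(|as'^2+bs'|\le V)\le\frac{3\delta}{2}\,\frac{V}{|a|}.
\end{equation}

\subsection{The larger of two heights}

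Fix only $p_1,\ldots,p_{\delta-1}$. If $H\le t$, then both
$|n\cdot p_\delta|\le t$ and $|n\cdot p_{\delta+1}|\le t$, since
$|s|,|s'|\le1$. By (\ref{slab}) and independence, this has probability at most
$(\kappa t)^2$. Hence
\begin{equation}\label{height}
\E\Bigl(\frac1H\Bigm|p_1,\ldots,p_{\delta-1}\Bigr)
\le\int_0^\infty\min\Bigl(1,\frac{\kappa^2}{u^2}\Bigr)\,du=2\kappa .
\end{equation}

\subsection{Volume of the base}

Let $\omega_k=kv_k$ be the measure of the unit sphere of $\mathbb R^k$, so that
$\omega_1=2$. Let $L$ be a linear subspace of codimension $k\ge2$, and let
$\theta$ be a uniform unit vector of $L^\perp$, independent of a uniform point
$p$ of $\Omega$. Given $p\notin L$, the condition $|\theta\cdot p|\le t$ confines
$\theta$ to an equatorial band of width $2t/\dist(p,L)$, so
\[
\lim_{t\to0^+}\frac{\Prob(|\theta\cdot p|\le t\mid p)}{t}
=\frac{2\,\omega_{k-1}}{\omega_k\dist(p,L)} .
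\]
By (\ref{slab}), the quotient on the left has mean at most $\kappa$ for each
$t$. Fatou's lemma gives
$\E(1/\dist(p,L))\le\frac\kappa2\,\omega_k/\omega_{k-1}$.

The volume $G$ is the product, over $1\le i\le\delta-1$, of the distances from
$p_i$ to the linear span of $p_1,\ldots,p_{i-1}$. These spans have codimensions
$\delta,\ldots,2$. Integrating over $p_{\delta-1},\ldots,p_1$ in turn, we obtain
\begin{equation}\label{base}
\E\frac1G\le\prod_{k=2}^{\delta}\frac\kappa2\,\frac{\omega_k}{\omega_{k-1}}
=\frac{\delta v_\delta}{2}\Bigl(\frac\kappa2\Bigr)^{\delta-1}.
\end{equation}

\section{Concluding the analysis}

Apply (\ref{quad}) to (\ref{key}), average over $s$, and then remove the
conditioning:
\begin{equation}\label{mean}
\Prob(|\Delta_\delta|\le V)\le
\frac{3\delta}{2}\cdot\frac{\delta}{\delta-1}\cdot\E\Bigl(\frac1{GH}\Bigr)V .
\end{equation}
As $G$ depends only on $p_1,\ldots,p_{\delta-1}$, inserting (\ref{height}) and
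(\ref{base}) completes the proof of our result.

\begin{quote}
{\bf Theorem:} \em Let $\delta\ge2$, and let $p_1,\ldots,p_{\delta+1}$ be
independent and uniform in ${\cal B}_\delta$ or in ${\cal C}_\delta$. With
$\kappa$ as in (\ref{slab}), for every $V>0$,
\begin{equation}\label{main}
\Prob(|\Delta_\delta|\le V)\le KV,\qquad
K=\frac{3\delta^2}{\delta-1}\;\delta v_\delta\Bigl(\frac\kappa2\Bigr)^{\delta}.
\end{equation}
\end{quote}

\subsection{All points random}

Suppose that a region $\Omega'$ is contained in $\lambda\Omega$ and fills a
fraction $f$ of its volume. Uniform points of $\Omega'$ are uniform points of
$\lambda\Omega$ conditioned to lie in $\Omega'$, and $\Delta_\delta$ is
homogeneous of degree $\delta+2$. So any bound $KV$ for $\Omega$ gives
\begin{equation}\label{transfer}
\Prob(|\Delta_\delta|\le V)\le f^{-(\delta+1)}\lambda^{-(\delta+2)}KV
\qquad\text{for }\Omega'.
\end{equation}
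The insphere determinant of $\delta+2$ points, with rows $(p_i,|p_i|^2,1)$, is
invariant under translation, and equals $\Delta_\delta$ evaluated at the points
$p_i-p_{\delta+2}$. Condition on $p_{\delta+2}$ and take
$\Omega'=\Omega-p_{\delta+2}$, $\lambda=2$, $f=2^{-\delta}$. For $\delta+2$
independent uniform points of $\Omega$, this determinant thus has absolute value
at most $V$ with probability at most $2^{\delta^2-2}KV$.

\subsection{Comparison of the constants}

The theorem already improves the order of magnitude in (\ref{old}). The
following arithmetic shows that nothing is lost in the constants either. To
deduce (\ref{old}) for all $0<V\le1$ from a bound $KV$, it suffices that
\begin{equation}\label{crit}
K\le A\qquad\text{or}\qquad 1\le A\le K\le A+B+AB\ln K .
\end{equation}
The first case is clear. In the second, the right side of (\ref{old}) is at
least $KV$ for $V\le1/K$. It is at least $1$ on $[1/K,1]$, being concave and at
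least $1$ at both ends.

\paragraph{Dimensions 2 and 3.}
For $\delta=3$ we use (\ref{main}). For the disk we evaluate (\ref{mean})
exactly. Here $G=|p_1|$ and $\E(1/G)=2$. Given $p_1$, we have $H=\sin\varphi$,
where $\varphi$ is the larger of two independent uniform angles in $[0,\pi/2]$.
So $1/H$ has conditional mean
\[
\frac8{\pi^2}\int_0^{\pi/2}\frac{\varphi\,d\varphi}{\sin\varphi}<\frac32,
\]
the integral being twice Catalan's constant, $1.8319\ldots$ Thus $K=18$ is valid
for the disk. It is valid for the square too, by (\ref{transfer}) with
$\lambda=\sqrt2$ and $f=2/\pi$, since $\pi^3/32<1$. The second case of
(\ref{crit}) now follows from the table, where $K$ is rounded up and the last
column is rounded down.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\Omega$&$A$&$B$&$K$&$A+B+AB\ln K$\\\hline
${\cal B}_2$&$8/\pi$&$2$&$18$&$19.2$\\
${\cal C}_2$&$\pi$&$\pi/2$&$18$&$18.9$\\
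${\cal B}_3$&$27\pi/16$&$3$&$72$&$76$\\
${\cal C}_3$&$27\pi^4/128$&$\pi/2$&$111$&$174$\\\hline
\end{tabular}
\end{center}

\paragraph{The ball, $\delta\ge4$.}
Here (\ref{main}) reads $K=\frac{3\delta^2}{\delta-1}\sigma_\delta\le4AB$. The
numbers $v_j^{1/j}=\sqrt\pi\,\Gamma(1+j/2)^{-1/j}$ decrease, by convexity of
$\ln\Gamma$, so $\sigma_\delta\ge\delta$. Hence $K\ge64>e^4$, and the second
case of (\ref{crit}) holds.

\paragraph{The cube, $\delta\ge4$.}
Here $K=\frac{3\delta^2}{\delta-1}\,\tau_\delta^{-\delta}\,\psi_\delta$, where
$\tau_\delta=2^{1-\delta}\delta^{(\delta-2)/2}v_{\delta-1}$. Both
$\tau_4=2\pi/3$ and $\tau_5=5\sqrt5\,\pi^2/32$ exceed $2$, and
$v_{\delta+1}=\frac{2\pi}{\delta+1}v_{\delta-1}$ gives
$\tau_{\delta+2}\ge\frac\pi2\tau_\delta$. So
$\tau_\delta^\delta\ge2^\delta\ge4\delta\ge\frac{3\delta^2}{\delta-1}$, and the
first case of (\ref{crit}) holds.

\medskip
This proves (\ref{old}) for both domains, all $\delta\ge2$ and all $0<V\le1$.

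\section{Example: the floating point filter in three dimensions}

Suppose that $\Delta_3$ is computed with absolute error at most $\varepsilon$,
and that the filter accepts the sign when the computed value exceeds
$\varepsilon$ in absolute value. A failure implies $|\Delta_3|\le2\varepsilon$,
and we may apply (\ref{main}) with $K=111$.

\begin{quote}
{\bf Claim:} \em For the origin and four independent uniform points of
$[-1,1]^3$, such a filter fails with probability at most $222\,\varepsilon$.
\end{quote}

The error bounds stated in \cite{dp99}, which we do not rederive, are
$\varepsilon=129\cdot2^{-51}$ in double precision and
$\varepsilon=129\cdot2^{-22}$ in single precision. With these values the claim
gives failure probabilities below $1.3\cdot10^{-11}$ and $0.007$, where
\cite{dp99} has $6\cdot10^{-11}$ and $0.011$.

\end{document}
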